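\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newtheoremstyle{qit}{\topsep}{\topsep}{\normalfont}{\parindent}{\itshape}{.---}{0pt}{}
\theoremstyle{qit}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\setcounter{secnumdepth}{-1}
\title{Unbounded Superadditivity of Communication-Limited Distillation\\ from Maximally Correlated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a dephasing channel, a one-copy formula gives the whole trade-off among bits, qubits and ebits. We show that the corresponding formula can fail by an arbitrarily large amount for the Choi state of such a channel. For every $\Delta$ there are a finite-dimensional maximally correlated state and a forward-bit budget at which preprocessing two copies together gains $\Delta$ ebits per copy. For every $m$ there is also such a state on which blocks of at most $m$ copies fall $\Delta$ short of the asymptotic yield. This answers Wilde's tensorization question in the negative. The proof makes classical labels act as particles that pass through a channel with nonadditive minimum output entropy. The states depend on $\Delta$ and $m$ and have very large dimension.
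\end{abstract}
\maketitle

When the only noise on shared entanglement is dephasing, does Alice lose anything by preprocessing her copies one at a time? Dephasing in the Schmidt basis produces the maximally correlated states. With a uniform label $Y$, their purifications are
\begin{equation}
 \ket\psi_{ABR}=|Y|^{-1/2}\sum_y\ket{y,y}\ket{\Phi_y}. \label{eq:mc}
\end{equation}
For these states hashing is optimal~\cite{Rains,DW} and the entanglement of formation is additive~\cite{WY}. The channels that produce them have an additive trade-off among bits, qubits and ebits~\cite{BHTW,WH}, and Br\'adler, Hayden, Touchette and Wilde proposed the corresponding problem for shared states~\cite{BHTW}. For maximally correlated states, Wilde reduced it to the tensorization of a matrix functional, the first open question in Sec.~10.2 of Ref.~\cite{Wilde}. Polloreno refuted a conjecture that would have implied tensorization, and found a small collective gain for a degradable state~\cite{Polloreno}. That state contains a helper which is not maximally correlated, so the question remained open. We will show that tensorization fails, and that the failure has no universal bound at any block length.

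Let $E_m(c)$ be the yield per copy with $c$ forward bits per copy and zero net qubit rate, when Alice applies arbitrary instruments to blocks of at most $m$ copies. Time sharing, resource conversions and asymptotic coding may follow. Formally, $E_m(c)$ is the largest $E$ such that $(-c,0,E)$ lies in the closed convex hull of the regions $\mathcal R^{(1)}(\rho^{\otimes m'})/m'$ with $m'\le m$. Here $\mathcal R^{(1)}$ is the one-copy region of net bit, qubit and ebit rates. The operational yield $E_\infty(c)$ allows all block lengths~\cite{HW,Wilde}. We use natural logarithms, which only rescales the rates.

\begin{theorem}\label{thm:main}
For every $\Delta>0$ and integer $m\ge1$ there are a finite-dimensional maximally correlated state of the form~\eqref{eq:mc} and a budget $c$ such that
\[
 E_\infty(c)\ge E_m(c)+\Delta .
\]
For $m=1$ they can be chosen so that $E_2(c)\ge E_1(c)+\Delta$.
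\end{theorem}

We prove this after Theorems~\ref{thm:converse} and~\ref{thm:direct}, which bound the value of Alice's private memory from above and below. The supporting lemmas are in the End Matter.

The idea is that a memory whose amplitudes are degree-$j$ polynomials in the label behaves like $j$ particles. Randomly relabeling the signal $\Phi_y$ acts on these particles as a random-unitary channel, and Alice pays for its output entropy. We design the relabeling so that only one nonempty particle content is competitive. In it, exactly one particle passes through a channel with nonadditive minimum output entropy. With two copies, Alice can entangle the two particles.

\paragraph{Output purities bound every flagged pure memory.}
A \emph{source} is a uniform label $y$ from a finite set together with a signal $\rho_y$ on $R$. For now the signals may be mixed. Write $\bar\rho=\E\rho_y$ and $[u]=\ket u\!\bra u$. A flagged pure memory consists of a classical flag $X$ drawn given $y$ and a register $P$ that is pure given $x,y$. Fix $0<t\le1/8$ and put $\eta=1-t$. The score of the memory is
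\[
 I(R:XP)-\eta I(Y:XP),
\]
and $\mathsf J$ denotes its supremum over all finite dimensions.

It is convenient to treat one flag value at a time. A \emph{branch} is a family of vectors $u_y\in P$ whose density $f(y)=\|u_y\|^2$ has mean one. Put $\sigma_{RP}=\E\,\rho_y\otimes[u_y]$. The cost of the branch is $\mathsf c=\E f\ln f+S(\sigma_P)$, and its score is
\begin{equation}
 \mathsf s=D(\sigma_{RP}\Vert\bar\rho\otimes\sigma_P)-\eta\mathsf c
 =D(\sigma_{RP}\Vert\bar\rho\otimes I)+tS(\sigma_P)-\eta\,\E f\ln f . \label{eq:score}
\end{equation}
The score of a memory is the average score of its branches, so $\mathsf J\le\sup\mathsf s$.

Our sources depend on a size parameter $d\to\infty$. There are $n$ sites, divided among a fixed number of species. Species $e$ has $n_e\le\alpha_ed$ sites, where $n_e/d\to\alpha_e>0$. The label assigns an independent uniform $q$th root of unity $y_i$ to each site, with $q>n$. Put $\nu=d^{-t}$ and
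\[
 \ket{\phi(y)}=\bigotimes_{i=1}^n\big(\sqrt{1-\nu}\ket0+\sqrt\nu\,y_i\ket1\big)
 =\sum_{U\subseteq[n]}\sqrt{\pi(U)}\,y_U\ket U ,
\]
where $y_U=\prod_{i\in U}y_i$ and $\pi(U)=\nu^{|U|}(1-\nu)^{n-|U|}$.

The noise is a random $n\times n$ monomial matrix $g$ that preserves each species and whose nonzero entries are $q$th roots of unity. It always includes an independent uniform $q$th root of unity multiplying each species. We call the source with signals
\[
 \rho_y=\E_g[\phi(gy)]
\]
a \emph{particle source}. Its average signal is $\bar\rho=\sum_U\pi(U)[U]$.

We have $\phi(gy)=\Gamma(g)\phi(y)$ for a unitary representation $\Gamma$ that permutes the qubits and applies phases. For $\tau=(j_e)_e$, the \emph{sector} $\tau$ is the span of the $\ket U$ in which $U$ has $j_e$ sites of species $e$. It holds $|\tau|=\sum_ej_e$ particles, and its dimension is at most
\[
 N_\tau=\omega_\tau d^{|\tau|},\qquad \omega_\tau=\prod_e\alpha_e^{j_e}/j_e! .
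\]
Each sector is invariant under $\Gamma(g)$. Let $\mathcal E_\tau$ be the channel $\E_g\,\Gamma(g)(\cdot)\Gamma(g)^\dagger$ on it.

\begin{theorem}\label{thm:converse}
Consider a family of particle sources with fixed $t\le1/8$ and fixed $\alpha_e$. Suppose that numbers $h_\tau\ge0$, independent of $d$, are such that every output of $\mathcal E_\tau\otimes\mathrm{id}$ has purity at most $e^{-h_\tau}$, for any ancilla. Then for all sufficiently large $d$, every branch satisfies
\[
 \mathsf s\le\ln\mathcal Z+31,\qquad \mathcal Z=\sum_\tau\omega_\tau^{\,t}\,e^{-(1-4t)h_\tau}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:linear} gives $\mathsf s\le C_0-\mathsf c/\ln d$ with $C_0$ independent of $d$. By Lemma~\ref{lem:cut}(b), at a loss of $3$ we may assume that $\dim P\le d^{C_0}$ and $f\le C_0d^{C_0}$.

Put $x_i=i/t$ for $i\ge0$. Cut $P$ into the spectral subspaces of $\sigma_P$ for the intervals $(e^{-x_{i+1}},e^{-x_i}]$. Their weights obey $w_i\le d^{C_0}e^{-x_i}$. By Lemma~\ref{lem:cut}(a), $D(\sigma_{RP}\Vert\bar\rho\otimes I)$ is at most its weighted mean over the pieces. Merge the pieces with $w_i<1/d$ into one, of weight $w=O(d^{-1}\ln d)$. It contributes at most $w\ln(C_0d^{C_0}/w)=o(1)$ both to that mean and to $S(\sigma_P)$.

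Every other piece has $x_i\le(C_0+1)\ln d$ and contributes at most $w_i(tx_i+1)$ to $tS(\sigma_P)$. After normalization its density is at most $C_0d^{C_0+1}$ and its $P$ marginal is at most $e^{-x_i}/w_i$. Lemma~\ref{lem:test} bounds its relative entropy by $25-\Lambda(x_i+\ln w_i)+o(1)$, where
\begin{equation}
 \Lambda=\min_\tau\Lambda_\tau,\qquad
 \Lambda_\tau(x)=t|\tau|\ln d+\max\{h_\tau,(x-\ln N_\tau)/4\}. \label{eq:Lambda}
\end{equation}
Since $\Lambda(x_i+\ln w_i)\ge\Lambda(x_i)+\ln w_i$, Eq.~\eqref{eq:score} gives
\[
 \mathsf s\le\sum_{i:\,w_i\ge1/d}w_i\ln\frac{e^{tx_i-\Lambda(x_i)}}{w_i}+26+o(1).
\]
The function $tx-\Lambda_\tau(x)$ peaks at $x=\ln N_\tau+4h_\tau$, with value $t\ln\omega_\tau-(1-4t)h_\tau$. It falls with slope at least $t$ on both sides. Summing over $i$ and then $\tau$ gives $\sum_ie^{tx_i-\Lambda(x_i)}\le4\mathcal Z$. The empty sector gives $\mathcal Z\ge1$, so Jensen's inequality yields $\mathsf s\le\ln(4\mathcal Z)+26+o(1)$. Restoring the loss of $3$ proves the claim.
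\end{proof}

\paragraph{Subspaces of a sector supply the memories.}
The weight $\omega_\tau^{\,t}$ in $\mathcal Z$ reflects a strategy that Alice can use. Each particle earns about $t\ln d$ in the entropy term of Eq.~\eqref{eq:score} and loses $\ln(1/\nu)=t\ln d$ in the relative entropy. What remains is a dimension count and the entropy of the noise.

\begin{theorem}\label{thm:direct}
Fix $j\ge1$, $\omega>0$ and $H_0$. In a family of particle sources, let $\mathcal K$ be a subspace of a $j$-particle sector with $\dim\mathcal K\ge(\omega-o(1))d^j$. Suppose that the random operator $\Gamma(g)|_{\mathcal K}$, taken up to a phase, has Shannon entropy at most $H_0$. Then some pure memory without flags scores at least $t\ln\omega-H_0-o(1)$.
\end{theorem}

\begin{proof}
Let $\Pi_{\mathcal K}$ project onto $P=\mathcal K$, and take the branch
\[
 u_y=(\dim\mathcal K)^{-1/2}\,\Pi_{\mathcal K}\sum_{|V|=j}y_V\ket V .
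\]
Then $S(\sigma_P)=\ln\dim\mathcal K$. A change of variables gives $\sigma_{RP}=\E_g\sigma^g$ with $\sigma^g=\E_y[\phi(y)]\otimes[u_{g^{-1}y}]$. The state $\sigma^g$ depends only on $\Pi_{\mathcal K}\Gamma(g)^\dagger$ up to a phase, so $S(\sigma_{RP})\le H_0+\max_gS(\sigma^g)$.

Write $u_{g^{-1}y}=\sum_Vy_Vz_V$. Draw $U$ from $\pi$ and, independently, $V$ with probability $\|z_V\|^2$. Averaging over $y$ separates different monomials. It therefore expresses $\sigma^g$ as a mixture of pure states whose weights are the law of $1_U+1_V\in\{0,1,2\}^n$. We bound the entropy of this law by its cross entropy with the product of the weights $(1-\nu,\nu,\nu/n)$, which has total mass at most $e^\nu$. This gives
\[
 S(\sigma^g)\le nh_2(\nu)+j\big[\ln(1/\nu)+\nu\ln n\big]+\nu=S(\bar\rho)+jt\ln d+o(1),
\]
where $h_2$ is the binary entropy. Every signal has the same diagonal as $\bar\rho$, so $D(\sigma_{RP}\Vert\bar\rho\otimes I)=S(\bar\rho)-S(\sigma_{RP})$. The first two terms of the last expression in Eq.~\eqref{eq:score} thus sum to at least $t\ln\omega-H_0-o(1)$.

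It remains to normalize the vectors. Each nonconstant monomial in $f$ arises from at most $n^{j-1}$ entries of $\Pi_{\mathcal K}$. Cauchy--Schwarz gives $\operatorname{Var}f\le n^{j-1}/\dim\mathcal K=O(1/d)$. Hence $D(\sigma_R\Vert\bar\rho)\le\E f\ln f=O(1/d)$, and $\mathsf s=I(R:P)_\sigma-\eta S(P)_\sigma+o(1)$. Replace each $u_y$ by the unit vector in its direction, chosen arbitrarily if $u_y=0$. This moves $\sigma_{RP}$ by at most $\E|f-1|=O(d^{-1/2})$ in trace norm. Since $\ln\dim P=O(\ln d)$, both $S(P)$ and $S(P|R)$ change by $o(1)$~\cite{Winter}.
\end{proof}

\paragraph{Distillation with bounded blocks.}
Put $\kappa=1/\eta$ and $\mu=\kappa-1=\kappa t$. The state~\eqref{eq:mc} defines a source with pure signals $\Phi_y$. Write $b(\rho)=H(Y)-\kappa S(R)$. Wilde's normal form shows that the supremum of $\mu C+(1+2\mu)Q+E$ over $(C,Q,E)\in\mathcal R^{(1)}(\rho)$ equals $b(\rho)+\kappa\mathsf J(\rho)$ [Theorems~8.1 and~8.3 and Eq.~(8.53) of Ref.~\cite{Wilde}]. Tensor powers are again maximally correlated, so
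\begin{equation}
 E_m(c)\le\mu c+b(\rho)+\kappa\max_{m'\le m}\mathsf J(\rho^{\otimes m'})/m'. \label{eq:line}
\end{equation}
Conversely, a pure memory $v_y$ defines the isometry $\ket y\mapsto\ket y\ket{v_y}_P$ on Alice's share. She keeps $P$ and transfers the label by state redistribution~\cite{DY} and teleportation. The net cost is $c=S(R|P)$ and the net yield is $E=H(Y)-S(RP)$, so
\begin{equation}
 E=\mu c+b(\rho)+\kappa\,[I(R:P)-\eta S(P)]. \label{eq:point}
\end{equation}

Why should Alice send exactly one particle through a noisy channel? Particles from the same copy see the same $g$, so she would rather use many and pay for the noise once. We prevent this with a second species and a Weyl twirl. Each particle of one species must then be accompanied by $J$ particles of the other, and the factorials in $\omega_\tau$ make a second such group unprofitable.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
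\emph{The noise.} Put $r=\lceil e^{33}\rceil$, choose an integer $L\ge2r(\Delta+40)$, and set
\[
 h=L\ln\frac{r^2}{r+16}.
\]
Let $K=1$ if $m=1$, and $K=\lceil m^2h\rceil$ otherwise. Lemma~\ref{lem:free} supplies $KL$ families of $r$ signed permutation matrices, each family on its own tensor factor of a space $\mathbb C^k$. Assign $L$ of the factors to each \emph{type} $\ell\le K$. Let $O_\ell$ apply an independent uniform member of the family on each factor of type $\ell$, and the identity on the others.

Now take a large prime $p$ and set
\[
 t=\frac1{\ln(kp^2)},\qquad J=\Big\lceil\frac{5(h+1)}t\Big\rceil,\qquad
 \alpha_1=J,\qquad \alpha_2=e^{h/t}\frac{J!}{J^J}.
\]
For large $p$ we have $t\le1/8$ and $4th\le1$. Also $\omega_{(J,1)}^{\,t}=e^h$, and $\alpha_2\le1$ because $J^J/J!\ge2^{J-1}$.

The first species has sites $\mathbb Z_p\times[\lfloor\alpha_1d/p\rfloor]$. The second has sites $\mathbb Z_p\times[\lfloor\alpha_2d/(pk)\rfloor]\times[k]$. Let $q>2mn$ be a multiple of $2p$. With $\mathsf X,\mathsf Z$ the shift and clock matrices on $\mathbb C^p$, the noise of type $\ell$ is
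\[
 g=\zeta_1(\mathsf X^a\mathsf Z^{a'}\otimes I)\ \oplus\ \zeta_2(\mathsf X^a\mathsf Z^{-Ja'}\otimes I\otimes O_\ell).
\]
Here $a,a'\in\mathbb Z_p$ and the $q$th roots $\zeta_1,\zeta_2$ are uniform, and all random choices are independent.

\emph{Blocks of at most $m$ copies.} In sector $(j,s)$, the images under $\Gamma$ of $\mathsf X\oplus\mathsf X$ and $\mathsf Z\oplus\mathsf Z^{-J}$ have $p$th power one. They commute up to the phase $e^{2\pi i(j-Js)/p}$. If $j\not\equiv Js\pmod p$, they generate the full matrix algebra of a tensor factor $\mathbb C^p$. The twirl depolarizes this factor, which leaves $1/p$ times the purity of the rest. In sector $(J,1)$, the noise $O_\ell$ acts on a tensor factor $\mathbb C^k$, and Lemma~\ref{lem:free} applies. The other parts of the noise are unital channels commuting with these, so they cannot raise purity. We may therefore take
\[
 h_{(j,s)}=\begin{cases}\ln p,& j\not\equiv Js\pmod p,\\ h,&(j,s)=(J,1),\\ 0,&\text{otherwise.}\end{cases}
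\]

The empty sector contributes $1$ to $\mathcal Z$, and sector $(J,1)$ contributes $e^{4th}\le e$. For $s\ge2$, the bound $(sJ)!/(J!)^s\ge2^{(s-1)J}$ gives
\[
 \omega_{(sJ,s)}^{\,t}\le e^{sh}\,2^{-(s-1)tJ}\le e^{-s}.
\]
Every remaining sector has either $h_{(j,s)}=\ln p$ or $j+s\ge p/J$. We also have $\omega_{(j,s)}\le e^{e(J+1)-j-s}$. For large $p$, each remaining term is thus at most $e^{et(J+1)}p^{-1/2}e^{-t(j+s)/2}$. Since $tJ$ stays bounded as $p\to\infty$, these terms sum to $O(p^{-1/2}\ln^2p)$. Fix $p$ so large that $\mathcal Z\le4$.

A word of $m'\le m$ types defines a product source, which is a particle source with $2m'$ species. If the types are distinct, the exponents $h_{(j,s)}$ of its copies add, by Lemma~\ref{lem:free} and the factorization just described. Its partition function is then at most $4^{m'}$. If a type repeats, we take $h_{(J,1)}=0$ and obtain at most $(4e^h)^{m'}$. For large $d$, Theorem~\ref{thm:converse} bounds every branch of every such word by
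\begin{equation}
 \mathsf s\le m'\ln4+31+m'h\cdot1\{\text{a type repeats}\}. \label{eq:words}
\end{equation}

\emph{Two copies of one type.} Write sector $(J,1)$ as $\mathcal H\otimes\mathbb C^k$. The two Weyl generators act on $\mathcal H$ and commute there. They have a joint eigenspace $\mathcal K_0$ of dimension at least $p^{-2}\dim\mathcal H$. For two copies take
\[
 \mathcal K=\mathcal K_0\otimes\mathcal K_0\otimes\ket\Omega,\qquad \ket\Omega=k^{-1/2}\sum_{i=1}^k\ket{i,i}.
\]
Theorem~\ref{thm:direct} applies with $j=2J+2$ and $t\ln\omega=2h-2t\ln(kp^2)=2h-2$.

The phases and Weyl operators act on $\mathcal K$ as scalars. Signed permutations are real orthogonal, so a factor of $\Omega$ is unchanged whenever both copies draw the same member of its family. This is the collision argument of Hayden and Winter~\cite{HaydenWinter}. Merging these $r$ outcomes on each of the $L$ factors gives $H_0=L(2\ln r-r^{-1}\ln r)$. For large $d$, the score of the memory is therefore at least
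\begin{equation}
 2h-H_0-3\ge L(\ln r-32)/r-3\ge L/r-3. \label{eq:pair}
\end{equation}
Fix $d$ so that Eqs.~\eqref{eq:words} and~\eqref{eq:pair} hold.

\emph{The state and its yields.} Purify the signals of each type by Lemma~\ref{lem:pure}, obtaining maximally correlated states $\rho^{(\ell)}$. For a large enough purifier, this raises the bound~\eqref{eq:words} by at most $4$ for every word. The score~\eqref{eq:pair} remains attainable, because the memory can ignore the added label and enlarging $R$ cannot lower $I(R:P)$.

Let $\rho=\bigoplus_\ell\rho^{(\ell)}/K$. Its labels are $(\ell,y)$ and its signals are $\ket\ell\ket{\Phi^\ell_y}$. All types have equally many labels, so $\rho$ has the form~\eqref{eq:mc}. If $\bar b$ is the mean of the $b(\rho^{(\ell)})$, then $b(\rho)=\bar b-\mu\ln K$.

On $m'$ copies the word of types is a function of the label and is stored classically in $R$. Conditioning on it leaves a flagged pure memory and, by the chain rule, lowers the score by at most $tm'\ln K$. A type repeats with probability at most $1/h$. Hence
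\[
 \mathsf J(\rho^{\otimes m'})\le tm'\ln K+m'\ln4+35+m'\le tm'\ln K+38m'.
\]
Equation~\eqref{eq:line} gives $E_m(c)\le\mu c+\bar b+38\kappa$ for every $c$.

In a long block, Alice and Bob read the types locally and pair almost all copies of equal type, in the manner of the sector matching in Ref.~\cite{Polloreno}. By Eqs.~\eqref{eq:point} and~\eqref{eq:pair}, the resulting rates per copy satisfy $E\ge\mu c+\bar b+\kappa(L/r-3)/2$. At this budget the gain is at least $\kappa[L/(2r)-40]\ge\Delta$. When $m=1$ there is only one type, so blocks of two copies suffice.
\end{proof}

\paragraph{Discussion.}
The state~\eqref{eq:mc} is the Choi state of the dephasing channel $\ket y\!\bra z\mapsto\langle\Phi_z|\Phi_y\rangle\ket y\!\bra z$. The same noise can thus have an additive trade-off as a channel and an arbitrarily superadditive one as a shared state. Wilde's bottleneck over unrestricted memories is additive [Theorem~8.8 of Ref.~\cite{Wilde}], so on one copy it is at least half the score~\eqref{eq:pair}. The advantage of mixed over flagged pure memories, discovered in Ref.~\cite{Polloreno}, is therefore unbounded too.

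The channels in our construction come from earlier work. Hastings disproved additivity of the minimum output entropy~\cite{Hastings}, and Collins derived a violation from Haagerup's inequality~\cite{Collins}. Collins and Youn treated products of free groups~\cite{CollinsYoun}, Wang obtained unbounded gaps in finite dimensions~\cite{Wang}, and Lovitz and Wu used permutations~\cite{LovitzWu}. Lemma~\ref{lem:free} is a signed-permutation version of these arguments. Random unitaries were also used by Polloreno to show that visible compression requires regularization~\cite{PollorenoVisible}. In that task the memory must reproduce a prescribed ensemble. In distillation Alice may keep any memory she likes, and the main step here, Theorem~\ref{thm:converse}, shows that she cannot use this freedom to avoid the channel.

Our gain is large in ebits but is a very small fraction of the maximum yield. We have not shown that a single state needs all block lengths, nor excluded a formula of a different kind. The argument also does not decide whether one-copy preprocessing is optimal for a dephased pair of qubits~\cite{Wilde}.

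\section*{End Matter}
Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert--Schmidt norm.

\paragraph{Cutting a branch.}
We cut a branch by restricting it to the parts of a partition of the labels, by projecting onto the parts of an orthogonal decomposition of $P$, or by doing both in turn. The pieces have weights $w_i$ and become branches after normalization.

\begin{lemma}[Cutting]\label{lem:cut}
(a) For any source and cut,
\[
 D(\sigma_{RP}\Vert\bar\rho\otimes I)\le\sum_iw_iD(\sigma^i_{RP}\Vert\bar\rho\otimes I),\qquad
 \mathsf s\le\sum_iw_i\mathsf s_i+H(w).
\]
(b) Suppose every branch obeys $\mathsf s\le C_0-\epsilon\mathsf c$, where $C_0\ge1$ and $0<\epsilon\le1$. Put $M=e^{C_0/\epsilon}$. Then $\sup\mathsf s$ exceeds the supremum over branches with $\dim P\le M$ and $f\le C_0M$ by at most $3$.
\end{lemma}

\begin{proof}
(a) In both kinds of cut, $\sigma_R=\sum_iw_i\sigma_R^i$ and $S(\sigma_{RP})\ge\sum_iw_iS(\sigma_{RP}^i)$. The inequality is concavity for a label cut and Lindblad's measurement inequality for a projection~\cite{Lindblad}. This proves the first bound. The second follows from Eq.~\eqref{eq:score}, together with
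\[
 S(\sigma_P)\le\sum_iw_iS(\sigma_P^i)+H(w),\qquad \E f\ln f\ge\sum_iw_i\,\E f_i\ln f_i-H(w).
\]

(b) Let piece 1 consist of the labels with $f>M$. Its cost is at least $\ln M$, so $\mathsf s_1\le0$. On the other labels, let piece 2 be the projection onto eigenvalues of $\sigma_P$ below $1/M$. Its entropy is at least $\ln(Mw_2)$, so $w_2\mathsf s_2\le w_2\ln(1/w_2)\le1/e$. The remaining piece has dimension at most $M$. If $w_3<1/C_0$, then $w_3\mathsf s_3\le1$. Otherwise its density is at most $C_0M$. The restricted supremum is nonnegative, since a constant branch scores zero. Part (a) and $1+1/e+\ln3<3$ finish the proof.
\end{proof}

\paragraph{Large costs in Theorem~\ref{thm:converse}.}
We use Frenkel's integral formula~\cite{Frenkel} in the following equivalent form. For a state $W$ and a positive operator $\Sigma$ whose support contains that of $W$,
\begin{equation}
 D(W\Vert\Sigma)=1+\int_0^\infty\big[\Tr(W-\gamma\Sigma)_+-1\{\gamma<1\}\big]\frac{d\gamma}\gamma . \label{eq:frenkel}
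\end{equation}
As in Ref.~\cite{HT}, it reduces comparisons between divergences of one pair of states to scalar inequalities.

\begin{lemma}[Linear bound]\label{lem:linear}
For a family of particle sources there is $C_0\ge1$ such that, for all large $d$, every branch obeys $\mathsf s\le C_0-\mathsf c/\ln d$.
\end{lemma}

\begin{proof}
\emph{One noiseless site.} Let $P$ hold arbitrary mixed states $\varrho_y$, and write $I=I(Y:P)$. Define
\[
 W=\frac1q\sum_{y,z}\ket y\!\bra z\otimes\sqrt{\varrho_y}\sqrt{\varrho_z},
\]
and let $W'$ be the unitary conjugate in which block $(y,z)$ is multiplied by $\bar yz$. As Gram operators, $W$ and $(1-\nu)W+\nu W'$ have the nonzero spectra of the states on $P$ and on $RP$. Put
\[
 \psi_0(z)=-D(W\Vert W+zW'),\qquad \psi_1(z)=-D(W'\Vert W'+zW),\qquad \theta=\frac\nu{1-\nu}.
\]
Then
\[
 I(R:P)=h_2(\nu)+S(W)-S\big((1-\nu)W+\nu W'\big)=(1-\nu)\psi_0(\theta)+\nu\psi_1(1/\theta).
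\]
The $q$ successive conjugates of $W$ sum to $\Sigma=\sum_y[y]\otimes\varrho_y$. Thus $\Sigma\ge W+W'$, and $-D(W\Vert\Sigma)=-D(W'\Vert\Sigma)=I$. Operator monotonicity of the logarithm gives $\psi_0(1),\psi_1(1)\le I$.

Let
\[
 \chi(z)=1-\Tr(W-zW')_+=\min_{0\le T\le1}\Tr[(1-T)W+zTW'].
\]
This function is concave and nondecreasing, and $0\le\chi(z)\le\min(1,z)$. Hence $\chi(z)=\int\min(1,z\lambda)\,d\xi(\lambda)$ for a positive measure $\xi$ on $(0,\infty)$ with $\int\lambda\,d\xi\le1$. Equation~\eqref{eq:frenkel} gives
\[
 \psi_0(z)=\int_0^\infty\frac{\chi(zx)\,dx}{x(1+x)^2}=\int\ln(1+z\lambda)\,d\xi .
\]
Exchanging $W$ and $W'$ replaces $\chi(z)$ by $z\chi(1/z)$, so $\psi_1(z)=\int\lambda\ln(1+z/\lambda)\,d\xi$. With $\varphi(z)=\ln(1+z)+z\ln(1+1/z)$, we obtain
\begin{equation}
 I(R:P)\le\int\varphi(\theta\lambda)\,d\xi,\qquad \int\ln(1+\lambda)\,d\xi\le I,\qquad \int\varphi(\lambda)\,d\xi\le2I. \label{eq:scalar}
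\end{equation}

For $\lambda\le\nu^{-1/2}$ and large $d$, we have $\varphi(\theta\lambda)\le\nu^{1/4}\varphi(\lambda)$. Indeed, $\varphi(z)$ is within a factor two of $z\ln(e/z)$ for $z\le1$, so the ratio is at most $4\theta\ln(e/\theta)$ when $\lambda\le1$. When $1\le\lambda\le\nu^{-1/2}$, the ratio is at most $\varphi(2\sqrt\nu)$.

For $\lambda>\nu^{-1/2}$ we use $\varphi(\theta\lambda)\le3+(\ln\lambda-t\ln d)_+$. Put $\eta'=\eta-2/\ln d$. If $\lambda\le1/\nu$, this is at most $\eta'\ln\lambda$ for large $d$. Otherwise, with $z=\ln(\lambda/d)$, it exceeds $\eta'\ln\lambda$ by
\[
 5+(t+2/\ln d)z\le6e^{5/t}e^z=6e^{5/t}\lambda/d .
\]
Inserting these bounds in Eq.~\eqref{eq:scalar} gives, for large $d$,
\begin{equation}
 I(R:P)\le(\eta-1/\ln d)\,I(Y:P)+6e^{5/t}/d. \label{eq:site}
\end{equation}

\emph{All sites.} Without noise the sites are independent. For any memory $P$, the chain rule and data processing give
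\[
 I(R^n:P)=\sum_iI(R_i:PR_{<i}),\qquad I(Y^n:P)\ge\sum_iI(Y_i:PR_{<i}).
\]
Thus Eq.~\eqref{eq:site} holds for $n$ sites with the constant $C_0=\max\{1,6e^{5/t}\sum_e\alpha_e\}$. A branch extends to a flagged memory by translating the labels by a uniform flag. Translations act on $R$ by unitaries that fix $\bar\rho$, so all translates have the same cost and score. The bound therefore holds for each branch. Finally, the noise is a channel on $R$ that fixes $\bar\rho$, so it can only lower the score.
\end{proof}

\paragraph{Tests in Theorem~\ref{thm:converse}.}
The next lemma is the main estimate. Recall $\Lambda$ from Eq.~\eqref{eq:Lambda}.

\begin{lemma}[Test bound]\label{lem:test}
Assume the hypotheses of Theorem~\ref{thm:converse} and fix $C_1>0$. Uniformly over real $x\le C_1\ln d$ and branches with $f\le d^{C_1}$ and $\|\sigma_P\|\le e^{-x}$,
\[
 D(\sigma_{RP}\Vert\bar\rho\otimes I)\le25-\Lambda(x)+o(1).
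\]
\end{lemma}

Its proof needs a fact about matrix polynomials. Let $y$ be uniform on the continuous $n$-torus. A polynomial of \emph{level} $j$ has the form
\[
 G(y)=\sum_{U,V}G_{U,V}\,y_U\bar y_V,
\]
where $U,V$ are disjoint $j$-element sets and the coefficients are operators on $P$. Write $\|G\|_2^2=\E\|G(y)\|_2^2=\sum\|G_{U,V}\|_2^2$.

For $0\le a,b\le j$, the \emph{flattening} $G^{ab}$ is a block matrix. Its rows are pairs of sets $(U_1,V_1)$ of sizes $(a,b)$, and its columns are pairs $(U_2,V_2)$ of sizes $(j-a,j-b)$. The entry is $G_{U_1\cup U_2,V_1\cup V_2}$ if the four sets are pairwise disjoint, and zero otherwise. Note that $\|G^{ab}\|_2\le2^j\|G\|_2$. Such norms are familiar from iterated noncommutative Khintchine inequalities~\cite{HP}. We single out $\widehat G=G^{j0}=(G_{U,V})$, and let $\gamma(G)$ be the largest operator norm among the other flattenings, or zero if $j=0$.

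\begin{lemma}[One dominant flattening]\label{lem:poly}
If $G$ is Hermitian valued of level $j$ and $\|\widehat G\|\le\delta$, then
\[
 \Pr\big[\|G(y)\|>2\delta\big]\le c_j\,\gamma(G)\,\|G\|_2/\delta^2,
\]
where $c_j$ depends only on $j$.
\end{lemma}

\begin{proof}
Let $G'$ be any polynomial of level $j$. When we multiply term $(U,V)$ of $G$ by term $(U',V')$ of $G'$, the variables in $U_2=U\cap V'$ and $V_2=V\cap U'$ cancel. Let $U_1,V_1,U_3,V_3$ be what remains of $U,V,U',V'$. The terms with $|U_1|=a$ and $|V_1|=b$ sum to
\[
 \sum_{U_1\cap V_3=V_1\cap U_3=\emptyset}y_{U_1}\bar y_{V_1}y_{U_3}\bar y_{V_3}\,
 \big(G^{ab}T^{ab}\big)_{(U_1,V_1),(U_3,V_3)} .
\]
Here $T^{ab}$ has entry $G'_{U_3\cup V_2,V_3\cup U_2}$ in row $(U_2,V_2)$ and column $(U_3,V_3)$ when these sets are pairwise disjoint, and zero otherwise. We have $\|T^{ab}\|_2\le2^j\|G'\|_2$, and each monomial arises from at most $16^j$ nonzero terms. The displayed sum therefore has $L^2$ norm at most $8^j\|G^{ab}\|\,\|G'\|_2$.

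For $(a,b)=(j,0)$ the sum is a polynomial $G\star G'$ of level $j$. Its coefficients are distinct entries of $\widehat G\widehat{G'}$, so $\|G\star G'\|_2\le\delta\|G'\|_2$. Put $G_1=G$ and $G_{i+1}=G\star G_i$. Then $GG_i=G_{i+1}+e_i$, where
\[
 \|G_i\|_2\le\delta^{i-1}\|G\|_2,\qquad \|e_i\|_2\le c_j\,\gamma(G)\,\delta^{i-1}\|G\|_2,\qquad c_j=(j+1)^28^j.
\]
Suppose $G(y)$ has a unit eigenvector $z$ with eigenvalue $\lambda$ and $|\lambda|>2\delta$. Iterating $\lambda z^\dagger G_i=z^\dagger G_{i+1}+z^\dagger e_i$ at this $y$ gives
\[
 z^\dagger=\lambda^{-l}z^\dagger G_l(y)+\sum_{i=1}^{l-1}\lambda^{-i-1}z^\dagger e_i(y).
\]
Hence $1\le(2\delta)^{-l}\|G_l(y)\|_2+\sum_{i<l}(2\delta)^{-i-1}\|e_i(y)\|_2$. Apply Markov's inequality and let $l\to\infty$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:test}.}
Write $\Lambda=\Lambda(x)$. The empty sector gives $0\le\Lambda\le\max(0,x/4)$. We claim that for $v\ge0$ and any test $0\le\Pi\le I$ on $RP$,
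\begin{equation}
 \Tr\Pi(\bar\rho\otimes I)\le e^{\Lambda-v}\quad\Longrightarrow\quad
 \Tr\Pi\sigma_{RP}\le6e^{-v/4}+O(d^{-t/16}), \label{eq:claim}
\end{equation}
uniformly in $v$, $\Pi$, $x$ and the branch.

To see that this suffices, apply Eq.~\eqref{eq:frenkel} with $\Sigma=e^{-\Lambda}\bar\rho\otimes I$. It gives
\[
 D(\sigma_{RP}\Vert\bar\rho\otimes I)+\Lambda\le1+\int_0^\infty\Tr(\sigma_{RP}-e^v\Sigma)_+\,dv .
\]
The projector onto the positive part satisfies the hypothesis of Eq.~\eqref{eq:claim}. Since $\sigma_{RP}\le d^{C_1}\bar\rho\otimes I$, the integrand vanishes for $v>2C_1\ln d$. The right side is thus at most $25+o(1)$. We prove the claim in four steps.

\emph{The size of each level.} Define operators on $P$ by
\[
 F^0(y)=\bra{\phi(y)}\Pi\ket{\phi(y)},\qquad F(y)=\E_gF^0(gy)=\bra{\phi(y)}\Pi'\ket{\phi(y)},
\]
where $\Pi'=\E_g\Gamma(g)^\dagger\Pi\,\Gamma(g)$ is again a test. Then $\Tr\Pi\sigma_{RP}=\E\bra{u_y}F(y)\ket{u_y}$. Both functions are defined on the whole torus. Since $q>n$, the random phases remove every monomial $y_U\bar y_V$ in which $U$ and $V$ belong to different sectors. Thus $F=\sum_jF_j$ with $F_j$ of level $j$, and $\widehat F_j=\bigoplus_{|\tau|=j}\widehat F_\tau$.

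Equip operators on $R$ with the inner product $\Tr(T^\dagger\bar\rho^{1/2}T'\bar\rho^{1/2})$. Consider the operators equal to $\ket0\!\bra1$ on each site of $U$, to $\ket1\!\bra0$ on each site of $V$, and to the identity elsewhere. They are orthogonal, with squared norm $[\nu(1-\nu)]^j$. Their inner products with the $P$ entries of $\Pi$ are the entries of $F^0_{U,V}$. Bessel's inequality gives
\begin{equation}
 \sum_j\|F^0_j\|_2^2/\beta_j\le1,\qquad \beta_j=\nu^je^{\Lambda-v}. \label{eq:bessel}
\end{equation}
Next, $\widehat F_j=\E_g\Gamma(g)^{\mathsf T}\widehat{F^0_j}\,\overline{\Gamma(g)}$, so $\|F_j\|_2\le\|F^0_j\|_2$. The expectation of $\widehat F_\tau$ in a pure state is the trace of $\widehat{F^0_j}$ against the complex conjugate of an output of $\mathcal E_\tau\otimes\mathrm{id}$. Cauchy--Schwarz and the definition of $\Lambda$ therefore give, for $|\tau|=j$,
\begin{equation}
 \|\widehat F_\tau\|^2\le\beta_je^{-h_\tau},\qquad
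 e^v\beta_j\le\max\{e^{h_\tau},(e^x/N_\tau)^{1/4}\}. \label{eq:sector}
\end{equation}

\emph{The other flattenings are small.} With $\theta=\nu/(1-\nu)$, we show that
\begin{equation}
 \|F_j^{ab}\|\le16^j\theta^{(b+j-a)/2},\qquad\text{so}\qquad\gamma(F_j)\le16^j\sqrt\theta . \label{eq:flat}
\end{equation}
Color the sites independently and uniformly with four colors. Keep only the entries of $F_j^{ab}$ for which $U_1,V_1,U_2,V_2$ have colors $1,2,3,4$ respectively. The mean of this restricted matrix is $16^{-j}F_j^{ab}$.

For a fixed coloring, the restricted matrix arises from $\Pi'$ by four successive maps, one for each color class. Each map sends an operator $T$ to a row or column of Fourier coefficients of $\bra\phi T\ket\phi$, with $\phi$ restricted to that class. For colors 1 and 4, Bessel's inequality shows that the map does not increase the operator norm. For color 2, the map forms the column of coefficients of $\bar y_{V_1}$, which are
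\[
 \theta^{b/2}\sum_{U:\,U\cap V_1=\emptyset}\pi(U)\,\bra{V_1\cup U}T\ket U ,
\]
with $\pi$ taken on that class. For fixed $U$, the column indexed by $V_1$ is a submatrix of $T$ padded with zeros. This map thus multiplies the norm by at most $\theta^{b/2}$. For color 3, the row of coefficients of $y_{U_2}$ similarly contributes $\theta^{(j-a)/2}$. These bounds hold with arbitrary operator entries, which proves Eq.~\eqref{eq:flat}.

\emph{Removing a subspace of small weight.} We construct a projector $Q$ on $P$, and write $Q'=I-Q$. To \emph{remove} a vector in $\mathbb C^N\otimes P$ means to include its support on $P$ in the range of $Q$. This adds at most $Ne^{-x}$ to $\Tr Q\sigma_P$. Compression by $Q'$ increases none of the norms above. Only boundedly many levels have $\beta_j>d^{-t/2}$, because $\Lambda\le C_1\ln d$. On those levels $j$, $h_\tau$ and $1/\omega_\tau$ are bounded. There are three cases.

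(i) Suppose $\beta_j>d^{t/2}$. Equation~\eqref{eq:sector} forces $n^je^{-x}=O(\beta_j^{-4})$. Each flattening of $F_j$ has $O(\beta_j^3)$ singular values above $1/\beta_j$. It also has at most $n^j$ block rows or at most $n^j$ block columns. Remove the corresponding singular vectors on that side. The added weight is $O(1/\beta_j)$, and all flattenings of $Q'F_jQ'$ have norm at most $1/\beta_j$. Lemma~\ref{lem:poly} with $\delta=\beta_j^{-1/8}$ gives $\|Q'F_j(y)Q'\|\le2d^{-t/16}$, except with probability $O(\beta_j^{-1/4})$.

(ii) At most one level has $d^{-t/2}<\beta_j\le d^{t/2}$. For it, put $\delta=\max(e^{-v/4},d^{-t/16})$. A sector with $e^v\beta_j\le e^{h_\tau}$ already has $\|\widehat F_\tau\|\le\delta$. Every other sector has $N_\tau e^{-x}\le e^{-v}/\beta_j$, by Eq.~\eqref{eq:sector}. In those sectors, remove the eigenvectors of $\widehat F_\tau$ whose eigenvalues exceed $\delta$ in modulus. The added weight is at most
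\[
 \frac{e^{-v}}{\beta_j}\sum_{|\tau|=j}\frac{\|\widehat F_\tau\|_2^2}{\delta^2}\le e^{-v/2}.
\]
Lemma~\ref{lem:poly} and Eq.~\eqref{eq:flat} give $\|Q'F_j(y)Q'\|\le2\delta$, except with probability $O(\sqrt{\nu\beta_j}/\delta^2)=O(d^{-t/8})$.

(iii) By Eq.~\eqref{eq:bessel}, the levels with $\beta_j\le d^{-t/2}$ have total squared $L^2$ norm at most $d^{-t/2}$. Their sum has norm at most $d^{-t/8}$, except with probability $d^{-t/4}$.

Altogether $\Tr Q\sigma_P\le e^{-v/2}+O(d^{-t/2})$. For large $d$, the median of $\Xi(y)=\|Q'F(y)Q'\|$ on the torus is at most $2e^{-v/4}+O(d^{-t/16})$.

\emph{From the median to the branch.} Since $\Pi'$ is a test,
\[
 |\Xi(y)-\Xi(z)|\le\big(1-|\langle\phi(y)|\phi(z)\rangle|^2\big)^{1/2}\le\sqrt\nu\,\|y-z\|_2 .
\]
A uniform phase is a $\sqrt{2\pi}$-Lipschitz function of a standard Gaussian variable. By Gaussian concentration~\cite{Ledoux}, $\Xi$ exceeds its median by $d^{-t/4}$ with probability at most $\exp(-d^{t/2}/4\pi)$. Rounding to $q$th roots produces the uniform label and changes $\Xi$ by at most $\pi\sqrt\nu$. As $f\le d^{C_1}$ and $\Xi\le1$, it follows that $\E f\,\Xi\le2e^{-v/4}+O(d^{-t/16})$. Finally, $0\le F\le I$ implies $F\le2Q+2Q'FQ'$. Thus $\Tr\Pi\sigma_{RP}\le2\Tr Q\sigma_P+2\,\E f\,\Xi$, which proves Eq.~\eqref{eq:claim}.\qed

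\paragraph{Pure signals in Theorem~\ref{thm:main}.}
Given a source, fix purifications $\xi_y\in R\otimes\mathbb C^{\dim R}$ of its signals. Embed the second factor in a register $R'$ whose dimension $D'$ is a power of two. Append to the label a uniformly random Clifford unitary $\mathsf U$ on $R'$, and use the pure signal $\Phi_{y,\mathsf U}=(I\otimes\mathsf U)\xi_y$. We only need that $\mathsf U$ has the first two moments of a Haar unitary~\cite{DCEL}.

\begin{lemma}[Purification]\label{lem:pure}
Purify $m'$ fixed sources separately in this way. For all sufficiently large $D'$, the supremum of the branch score of their product increases by at most $4$.
\end{lemma}

\begin{proof}
Write $R^+$ for the whole purified signal, and let $R'$ now denote all the added registers. The average signal is $\bar\rho^+=\bar\rho\otimes I/D'^{m'}$. Constants below do not depend on $D'$.

Prepare two copies $R^+_1,R^+_2$ of the signal from the label. The twirl makes each pair of added registers maximally mixed on its symmetric subspace and on its antisymmetric subspace. The average state of $R_1^+R_2^+$ therefore has norm at most $(4/D'^2)^{m'}$. For any branch, data processing and strong subadditivity give
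\[
 \mathsf c\ge-S(R_1^+R_2^+|P)+2m'\ln D'-O(1)\ge-2S(R^+|P)+2m'\ln D'-O(1).
\]
Also $D(\sigma_{R^+P}\Vert\bar\rho^+\otimes\sigma_P)\le-S(R^+|P)+m'\ln D'+O(1)$. Hence $\mathsf s\le O(1)-(\eta-\frac12)\mathsf c$. By Lemma~\ref{lem:cut}(b), at a loss of $3$ we may assume that $\dim P$ and $f$ are bounded independently of $D'$.

Let $\Pi$ be a test on $R^+P$. As a function of any one Clifford unitary, each entry of $\bra\Phi\Pi\ket\Phi$ is a sum of boundedly many terms $\bra a\mathsf U^\dagger T\mathsf U\ket{a'}$ with $\|T\|\le1$. Each term has variance $O(1/D')$. By the Efron--Stein inequality, the variance of the entry over all the unitaries is $O(1/D')$. Replacing $\bra\Phi\Pi\ket\Phi$ by its mean over the unitaries thus changes the acceptance probability by $O(D'^{-1/2})$. In other words,
\[
 \big\|\sigma_{R^+P}-\sigma_{RP}\otimes I_{R'}/D'^{m'}\big\|_1=O(D'^{-1/2}).
\]
By entropy continuity~\cite{Winter}, discarding $R'$ changes the score by $o(1)$.

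Now condition the branch on the values of the unitaries. This gives branches of the original product source. Their mean value of $D(\sigma_{RP}\Vert\bar\rho\otimes\sigma_P)$ is no smaller, by joint convexity. Their mean cost is no larger, by the chain rule and concavity of entropy.
\end{proof}

\paragraph{Signed permutations in Theorem~\ref{thm:main}.}
We follow the method of Refs.~\cite{Collins,CollinsYoun,Wang}.

\begin{lemma}[Product purity]\label{lem:free}
For all integers $r\ge2$ and $M\ge1$ there are signed permutation matrices $O_{i,a}$ on spaces $\mathbb C^{k_i}$, for $i\le M$ and $a\le r$, with the following property. Let $\mathcal N_i=r^{-1}\sum_aO_{i,a}(\cdot)O_{i,a}^{\mathsf T}$. For every $\mathcal I\subseteq[M]$ and any ancilla, all outputs of $\bigotimes_{i\in\mathcal I}\mathcal N_i\otimes\mathrm{id}$ have purity at most $[(r+16)/r^2]^{|\mathcal I|}$.
\end{lemma}

\begin{proof}
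Let $\lambda_1,\dots,\lambda_r$ be the generators of the free group in its regular representation. Haagerup's inequality~\cite{Haagerup} states that $\|\sum_{a\ne b}c_{ab}\lambda_a^{-1}\lambda_b\|\le3\|c\|_2$ for scalars $c_{ab}$. The matrices $\lambda_a^{-1}\lambda_b$ have nonnegative entries. Hence, for operator coefficients,
\[
 \Big\|\sum_{a\ne b}T_{ab}\otimes\lambda_a^{-1}\lambda_b\Big\|
 \le\Big\|\sum_{a\ne b}\|T_{ab}\|\,\lambda_a^{-1}\lambda_b\Big\|
 \le3\Big(\sum_{a\ne b}\|T_{ab}\|^2\Big)^{1/2}.
\]
Take $r$ independent uniform permutation matrices of size $N$. Restrict their tensor squares to the orthogonal complement of the two invariant vectors. Bordenave and Collins proved that the norm of every polynomial in these restrictions and their adjoints converges in probability to its value at the $\lambda_a$ [Theorem~5 of Ref.~\cite{BC}]. The same then holds with matrix coefficients of any fixed size, because an isometric $*$-homomorphism is completely isometric. That complement contains $\bigwedge^2\mathbb C^N$, on which the tensor squares are signed permutation matrices.

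Choose the families in order. At step $i$, allow coefficients $T_{ab}$ on $\bigotimes_{i'<i}\mathbb C^{k_{i'}}$. A finite net makes the convergence uniform over their unit ball. For large $N$ we can thus choose $O_{i,a}$ satisfying the displayed bound with $4$ in place of $3$. Adding the $r$ diagonal terms and using Cauchy--Schwarz gives
\[
 \Big\|\sum_{a,b}T_{ab}\otimes O_{i,a}^{\mathsf T}O_{i,b}\Big\|^2\le(r+16)\sum_{a,b}\|T_{ab}\|^2 .
\]
Write $O_{\mathbf a}=\bigotimes_{i\in\mathcal I}O_{i,a_i}$. Induction gives
\[
 \Big\|\sum_{\mathbf a,\mathbf b}c_{\mathbf a\mathbf b}O_{\mathbf a}^{\mathsf T}O_{\mathbf b}\Big\|^2\le(r+16)^{|\mathcal I|}\|c\|_2^2 .
\]
For a pure input $\psi$, the output purity is $r^{-2|\mathcal I|}\sum_{\mathbf a,\mathbf b}|\bra\psi O_{\mathbf a}^{\mathsf T}O_{\mathbf b}\otimes I\ket\psi|^2$. By duality this is at most $[(r+16)/r^2]^{|\mathcal I|}$. Convexity extends the bound to mixed inputs.
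\end{proof}
\end{document}
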